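# Conditionally Optimal Worst-Case Bounds for Two-Block QSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin showed that (1, 2)-QSAT with $m$ clauses can be decided in time $O^*(2^{m/2})$, roughly $1.4142^m$. We prove the same bound for every formula $\forall X\exists Y\varphi$ with $\varphi$ in 3-CNF, by a deterministic polynomial-space algorithm. The base $\sqrt2$ is optimal for this class, under the hypothesis that exhaustive search cannot be beaten exponentially on succinctly described CNF formulas. For wider clauses and $n$ universal variables we obtain the bound $\min\{2^n,(9/8)^n(4/3)^m,3^{m/3}\}\cdot2^{\varepsilon m}$ for every $\varepsilon>0$, assuming the recently announced subexponential algorithm for 3-SAT. Under the same hypothesis this bound is optimal at every clause-to-variable ratio, already for width 4. For unbounded width, its optimality also follows from the corresponding hypothesis on explicit CNF formulas with $N$ variables and $N^2/\log^8N$ clauses.

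## 1 Introduction

Formulas $\forall X\exists Y\varphi$ with $\varphi$ in CNF are the first step from SAT towards general quantified Boolean formulas (QBF). We ask for the smallest base $c$ such that they can be decided in time about $c^m$, where $m$ is the number of clauses.

Williams [18] gave an $O(1.709^m)$ algorithm for general QBF. For two-block formulas in 3-CNF he gave a polynomial-space algorithm whose bound ranges from $O(1.840^m)$ to $O(1.415^m)$, depending on a clause-to-variable ratio. Yin [19] obtained the base $\sqrt2$ for (1, 2)-QSAT [6], where every clause has one universal and two existential literals.

The lower bounds that we know of concern other parameters. Calabro, Impagliazzo and Paturi [5] showed that two-block 3-CNF formulas need about $2^n$ steps in the number $n$ of variables under the Strong Exponential Time Hypothesis (SETH). Their formulas have an unbounded clause-to-variable ratio, so they yield no explicit base in $m$. Lower bounds in the number of existential variables appear in [9, 11]. Moreover, subexponential algorithms for 3-SAT have now been announced, and they contradict SETH (see [4, 13]). This raises the question whether two-block 3-CNF formulas are subexponential as well.

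In this paper we give matching upper and lower bounds for every clause width. The table lists the bases and what each bound requires. Assumption A is the subexponential algorithm for 3-SAT. Hypotheses S and E say that exhaustive search is essentially optimal for succinct CNFs and for explicit CNFs with slightly subquadratically many clauses, respectively. All three are stated in Section 2. Width 2 is polynomial [2].

| Matrix | Base in $m$ | Upper bound needs | Lower bound needs |
|---|---|---|---|
| 3-CNF | $\sqrt2$ | nothing | S |
| $k$-CNF, $k\ge4$ | $3^{1/3}$ | A | S |
| any width | $3^{1/3}$ | A | S or E |
| any width, at most one universal literal per clause | $\sqrt2$ | A | S or E |

In the second and third rows we also determine the base at every clause-to-variable ratio, under the same conditions. As in [5], the hard 3-CNF formulas consist of (1, 2)-clauses and purely existential clauses. Here only $o(m)$ clauses are purely existential. Thus, under Hypothesis S, Yin's constant is the true base for a slight extension of his class and for all two-block 3-CNF formulas. We do not claim that it is optimal for (1, 2)-QSAT itself.

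The 3-CNF algorithm uses the fact that a counterexample can profit from many unit clauses only if they shorten equally many 3-clauses. The lower bounds use the batch codes of Ishai, Kushilevitz, Ostrovsky and Sahai [12]. These let the existential variables read many universal bits at once, at a price of $2+o(1)$ clauses per bit.

## 2 Basic Concepts

A *two-block formula* is $F=\forall X\exists Y\varphi$, where $\varphi$ is a list of $m$ clauses. The *width* of a clause is its number of literals, and a $k$-CNF has width at most $k$. An *$(i,j)$-clause* has $i$ universal and $j$ existential literals. Logarithms are binary, and $O^*$ hides factors polynomial in the input length. All algorithms are deterministic.

Let $\alpha$ be an assignment to $X$. A clause is *open* under $\alpha$ if $\alpha$ falsifies all its universal literals. We write $F[\alpha]$ for the list of the existential parts of the open clauses. We call $\alpha$ a *counterexample* if $F[\alpha]$ is unsatisfiable. So $F$ is false exactly when it has a counterexample.

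The *conflict graph* of a list of clauses joins two clauses if they contain complementary literals. In the absence of tautologies, a set of clauses can be falsified simultaneously exactly when it is independent in this graph. A CNF is *minimally unsatisfiable* if it is unsatisfiable and deleting any clause makes it satisfiable.

**Assumption A.** For every $\varepsilon>0$, 3-SAT with $m$ clauses can be decided in time $O^*(2^{\varepsilon m})$.

This is what the manuscripts of OpenAI and Anthropic discussed in [4, 13] assert. We use it only in Theorem 2.

A *succinct CNF* on $N$ variables is given by a Boolean circuit $\Gamma$ of fan-in two, whose size includes its inputs and outputs. On each input, $\Gamma$ outputs $W$ literals, each as a sign and a binary index read modulo $N$. The CNF is the conjunction of all clauses so produced. Repeated literals and tautologies are allowed. We always require $W\le2^{\sqrt{\log N}}$ and size at most $N/\log\log N$.

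**Hypothesis S.** For no $\delta>0$ can the satisfiability of succinct CNFs be decided in time $O(2^{(1-\delta)N})$.

**Hypothesis E.** For no $\delta>0$ can the satisfiability of CNFs with $N$ variables and at most $N^2/\log^8N$ clauses be decided in time $O(2^{(1-\delta)N})$.

Both hypotheses imply the hypothesis of Cygan et al. [7] for CNF-SAT of unrestricted width, which remains open [4]. We do not know how to derive either of them from it. We also know of no conflict between them and Assumption A.

Hypothesis S is formulated here, so we give an example of what it covers. Let $f:\{0,1\}^N\to\{0,1\}^N$ be a function of the kind proposed as one-way by Goldreich [10]: each output bit is a predicate of a few input bits. Suppose that the number of these bits is polylogarithmic, and that their positions and the predicate are computed by circuits of size $O(N/\log N)$. Any target $y$ can be stored in a circuit of size $O(N/\log N)$. Hence $f(z)=y$ is a succinct CNF, with a clause for each output bit and each forbidden local assignment. If Hypothesis S fails, then preimages of all such functions can be detected exponentially faster than by exhaustive search.

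## 3 Estimating the Running Time

Our algorithms enumerate candidate counterexamples and test each of them. Write $\operatorname{mis}(G)$ for the number of maximal independent sets of a graph $G$. We use three known results.

- **(K1)** A graph with $m$ vertices has $\operatorname{mis}(G)\le3^{m/3}$ [14]. Its maximal independent sets can be listed with polynomial delay in polynomial space [17].
- **(K2)** A constraint satisfaction problem with $t$ variables, domains of size three and binary constraints can be solved in time $O^*(1.3645^t)$ and polynomial space [3].
- **(K3)** A CNF with $t$ clauses of width three, and any number of shorter clauses, can be decided within the same bounds [3].

To obtain (K3) from (K2), check that the short clauses are satisfiable and choose one literal from each 3-clause. Forbid a choice, or a pair of choices, if it is inconsistent with the short clauses. For a satisfiable 2-CNF, this pairwise consistency implies joint consistency.

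The next lemma counts candidates in terms of both parameters. Its form and its proof are modelled on Eppstein's bound for small maximal independent sets [8].

**Lemma 1.** Let $G$ be the conflict graph of $m$ non-tautological clauses in which at most $n$ variables occur with both signs. Then
$$\operatorname{mis}(G)\le M(n,m):=\min\{2^n,\ (9/8)^n(4/3)^m,\ 3^{m/3}\}.$$

*Proof.* Delete all variables that occur with only one sign. This does not change $G$. Every maximal independent set is the set of clauses falsified by some assignment, which gives the first bound. The third is (K1).

We prove $\operatorname{mis}(G)\le f:=(9/8)^n(4/3)^m$ by induction on $m$. The cases $m\le1$ are clear. The clauses containing a given variable lie in one component, and both sides multiply over components. So assume that $G$ is connected. Let $C$ be a clause of maximum degree $d$, and let $N[C]$ consist of $C$ and its neighbours. Then
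$$\operatorname{mis}(G)\le\operatorname{mis}(G-C)+\operatorname{mis}(G-N[C]).\tag{1}$$
In $G-N[C]$, no variable of $C$ occurs with both signs.

*Case 1: $d\ge4$.* By (1), $\operatorname{mis}(G)\le(3/4+(3/4)^5)f<f$.

*Case 2: $d=3$ and $C$ has at least two literals.* By (1), $\operatorname{mis}(G)\le(3/4+(3/4)^4(8/9)^2)f=f$.

*Case 3: $d=3$ and $C$ is a single literal $l$.* A maximal independent set either contains $C$, or contains a clause with $\neg l$ and hence no clause with $l$. Delete $N[C]$ in the first case, and all clauses containing $l$ in the second. In both cases the variable of $l$ loses a sign. Hence $\operatorname{mis}(G)\le(8/9)((3/4)^4+3/4)f<f$.

*Case 4: $d\le2$.* For the path on $m$ vertices, the count $p_m$ satisfies $p_0=p_1=1$, $p_2=2$ and $p_m=p_{m-2}+p_{m-3}$. Since $(3/4)^2+(3/4)^3<1$, we get $p_m\le(9/8)(4/3)^m$. This suffices because $n\ge1$.

It remains to treat cycles. Each variable contributes a complete bipartite subgraph of $G$. A triangle therefore has $n\ge2$, and $3=(9/8)^2(4/3)^3$. A 4-cycle has two maximal independent sets. In a longer cycle each variable contributes at most two edges, so $n\ge3$. Then (1) gives
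$$\operatorname{mis}(G)\le p_{m-1}+p_{m-3}\le(9/8)(75/64)(4/3)^m\le f.\qquad\square$$

## 4 Transformation Rules

The function *Reduce* applies the following standard rules in order. They preserve the truth value and do not increase $m$.

**Tautology rule.** Delete every clause that contains complementary literals.

**Trivial falsity rule.** If some clause has no existential literal, return *false*.

**Monotone literal rule.** If a universal variable occurs with only one sign, delete all its occurrences.

To the formulas $F[\alpha]$ we apply *unit propagation*: while there is a unit clause, make its literal true and simplify. Propagation *refutes* a formula if it produces the empty clause. The next lemma shows that the unit clauses needed in a refutation consume 3-clauses.

**Lemma 2.** Let $H$ be a minimally unsatisfiable 3-CNF with no empty clause, $u$ unit clauses and $h$ clauses of width three. Then $u\le h+2$. If propagation does not refute $H$, then it assigns a variable in at least $u$ of these $h$ clauses.

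*Proof.* Put $q(H)=\sum_{C\in H}(|C|-2)$, which equals $h-u$. Suppose that $H$ has a unit clause $(l)$. By minimality, no other clause contains $l$, and some clause contains $\neg l$. Making $l$ true again gives a minimally unsatisfiable formula, since a model of $H$ minus any other clause makes $l$ true. Removing $(l)$ raises $q$ by one, and deleting $\neg l$ lowers it by at least one. So $q$ never increases during propagation.

If propagation produces the empty clause, then by minimality this is the only clause left. Hence $h-u\ge-2$. Otherwise all remaining clauses have width two or three. The final value of $q$ is then the number $h'$ of untouched 3-clauses, and $h-u\ge h'$. $\square$

For wide clauses we use Schuler's branching rule [16].

**Lemma 3.** Let $W\ge1$ and $k=\lfloor N/W\rfloor$. A CNF with $N$ variables and $m$ clauses can be replaced by at most $\binom{m+k}{k}$ formulas, each a $W$-CNF with at most $m$ clauses. The original is satisfiable exactly when one of them is. They can be listed with polynomial delay.

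*Proof.* While a clause has more than $W$ literals, choose $W$ of them and branch. Either replace the clause by their disjunction, or make them all false. Each branch has at most $m$ steps of the first kind and at most $k$ of the second. $\square$

The following consequence is standard. A similar use of Lemma 3 appears in [13].

**Lemma 4.** Under Assumption A, for every $\varepsilon>0$, SAT with $m$ clauses of arbitrary width can be decided in time $O^*(2^{\varepsilon m})$.

*Proof.* We first reduce to at most $m$ variables, as in [1]. Take a maximum matching between clauses and the variables they contain. By König's theorem there is a vertex cover of the same size, consisting of a set $P$ of clauses and a set $Q$ of variables. The clauses in $P$ are matched to variables outside $Q$, and those variables occur only in $P$. So we may satisfy and delete $P$. At most $|Q|\le m$ variables remain.

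Now apply Lemma 3 with a large constant $W$. This gives $2^{O(m\log W/W)}$ formulas. Each converts to a 3-CNF with $O(Wm)$ clauses, and Assumption A applies. $\square$

## 5 Algorithms for Two-Block QSAT

Let $F$ be a reduced two-block formula in 3-CNF. Call a universal variable *paired* if each of its two literals occurs in some (1, 2)-clause, and *unpaired* otherwise. The *default value* of an unpaired variable is the value that falsifies its occurrences in (1, 2)-clauses. If it has no such occurrence, the default value is arbitrary. Define

- $a$ as the number of paired variables,
- $w$ as the number of clauses that contain an unpaired variable,
- $t$ as the number of (0, 3)-clauses.

A (1, 2)-clause contains only one universal variable, so
$$2a+w+t\le m.\tag{2}$$
Each universal variable occurs at least twice, and each clause has at most two universal literals. Hence there are at most $w$ unpaired variables.

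For $0\le j\le t$ we define a list $L_j$ of assignments to $X$. For every assignment $\beta$ to the paired variables, it contains the following extensions of $\beta$.

- If $j<w/17$, it contains all extensions in which at most $2j+4$ unpaired variables differ from their default values.
- If $j\ge w/17$, consider the clauses that contain an unpaired variable and are not satisfied by $\beta$. Form the conflict graph of their unpaired literals. For each maximal independent set, $L_j$ contains one extension under which all its clauses are open.

The algorithm is given in Figure 1.

---

**Algorithm** $S_3(F)$

1. $F:=Reduce(F)$.
2. **For** $j=0,\dots,t$ and each $\alpha\in L_j$:
   1. Apply unit propagation to $F[\alpha]$. **If** it refutes $F[\alpha]$, **return** *false*.
   2. **If** at most $t-j$ clauses of width three remain, test the remaining formula by (K3). **If** it is unsatisfiable, **return** *false*.
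3. **Return** *true*.

---

**Fig. 1.** The algorithm for 3-CNF.

For arbitrary width we use the simpler algorithm of Figure 2.

---

**Algorithm** $S_\infty(F)$

1. $F:=Reduce(F)$. Let $G$ be the conflict graph of the universal parts of the clauses.
2. **For** each maximal independent set $I$ of $G$, test the existential parts of the clauses in $I$ by Lemma 4. **If** they are unsatisfiable, **return** *false*.
3. **Return** *true*.

---

**Fig. 2.** The algorithm for arbitrary width.

## 6 Complexity Analysis

**Theorem 1.** Algorithm $S_3$ decides two-block formulas in 3-CNF in time $O^*(2^{m/2})$ and polynomial space.

*Proof.* In line 2 the algorithm returns *false* only when it has found a counterexample. Conversely, let $\alpha_0$ be a counterexample. Choose a minimally unsatisfiable sublist $H$ of $F[\alpha_0]$, and let $H^*$ be the corresponding clauses of $F$. Let $u$ be the number of unit clauses in $H$, and put $j=\max(u-2,0)$. By Lemma 2, $j\le t$.

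We claim that all clauses of $H^*$ are open under some $\alpha\in L_j$. Take $\beta$ to be the restriction of $\alpha_0$ to the paired variables.

If $j\ge w/17$, the clauses of $H^*$ with an unpaired variable form an independent set. Extending it to a maximal one proves the claim.

If $j<w/17$, consider the $u$ clauses of $H^*$ that have exactly one existential literal. Together they contain at most $2u\le2j+4$ universal variables. Keep the values of these variables and of the paired variables, and give all other variables their default values. These $u$ clauses stay open. Every other clause of $H^*$ is purely existential or a (1, 2)-clause, so it stays open by the definition of the default values. This proves the claim.

For this $\alpha$, the formula $F[\alpha]$ contains $H$ and has exactly $t$ clauses of width three. Suppose that propagation does not refute $F[\alpha]$. Then it does not refute $H$, and it makes every assignment that propagation on $H$ makes. By Lemma 2, at most $t-u\le t-j$ clauses of width three remain. So line 2.1 or line 2.2 returns *false*.

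For the running time we show that
$$|L_j|\le7^4\cdot2^{a+(w+j)/2}.\tag{3}$$

*Case 1: $j\ge w/17$.* By (K1), $|L_j|\le2^a3^{w/3}$. Since $3^{17}<2^{27}$,
$$3^{w/3}\le2^{9w/17}\le2^{(w+j)/2}.$$

*Case 2: $j<w/17$.* Here
$$|L_j|\le2^a\sum_{i\le2j+4}\binom wi\le2^a\,7^{2j+4}(8/7)^w .$$
Since $2^{42}<7^{15}$,
$$\frac{49^j(8/7)^w}{2^{(w+j)/2}}=\Big(\frac{49}{\sqrt2}\Big)^j\Big(\frac8{7\sqrt2}\Big)^w\le\Big(\frac{2^{42}}{7^{15}}\Big)^{w/17}\le1 .$$

This proves (3). Each list can be generated with polynomial delay in polynomial space. Each member of $L_j$ costs time $O^*(1.3645^{t-j})$, which is $O^*(2^{(t-j)/2})$. By (2) and (3), the total time is $O^*(2^{(2a+w+t)/2})\subseteq O^*(2^{m/2})$. $\square$

**Theorem 2.** Under Assumption A, for every $\varepsilon>0$, Algorithm $S_\infty$ decides two-block formulas with $n$ universal variables and $m$ clauses in time $O^*(2^{\varepsilon m}M(n,m))$. If every clause has at most one universal literal, the time is $O^*(2^{(1/2+\varepsilon)m})$.

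*Proof.* The open clauses under any assignment form an independent set of $G$. Conversely, every independent set is open under some assignment. Adding clauses preserves unsatisfiability, so it suffices to test the maximal independent sets. The time bound follows from (K1) and Lemmas 1 and 4. If every clause has at most one universal literal, then at most $m/2$ universal variables occur with both signs. $\square$

For formulas with at most $n$ variables and at most $cn$ clauses, Theorem 2 gives time $O^*((b(c)+\varepsilon)^n)$ for every $\varepsilon>0$, where
$$b(c)=\begin{cases}3^{c/3},&0<c\le3/2,\\ (9/8)(4/3)^c,&3/2\le c\le2,\\ 2,&c\ge2.\end{cases}$$

## 7 Lower Bounds

We reduce the unsatisfiability of a CNF $\psi$ to the truth of a two-block formula. The universal variables store an assignment. The existential variables name a clause of $\psi$ and verify that it is falsified.

A stored bit can be read through two (1, 2)-clauses, by selecting its row and its column in a square array. However, this reads only one arbitrary position of the array, and a clause of $\psi$ needs several. We therefore store the assignment in the subcube batch code of [12], which we recall with its proof.

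Fix $p\in\{2,3\}$ and positive integers $\ell,d,K$. Consider arrays over $\mathbb Z_p$ indexed by $\{0,\dots,\ell\}^d\times\{1,\dots,K\}$. A *bucket* consists of the $K$ positions with a given first component. A *line* consists of $\ell+1$ positions that differ only in one fixed coordinate of the first component. An array is a *codeword* if every line sums to zero.

The *data positions* are $\{1,\dots,\ell\}^d\times\{1,\dots,K\}$. Every assignment to them extends to a unique codeword, by filling in one direction at a time.

**Lemma 5** [12]. Given at most $2^d$ positions, one can choose at most one position in each bucket so that, in every codeword, the given entries are fixed signed sums of the chosen entries. The choice and the sums are computable in time polynomial in $(\ell+1)^d$ and $\log K$.

*Proof.* Use induction on $d$, starting from the trivial case $d=0$. The first coordinate splits a codeword into $\ell+1$ slices, each a codeword of dimension $d-1$. Group the requested positions into pairs, with at most one left over. If both members of a pair lie in the same slice, replace one of them by the other $\ell$ positions on its line across the slices. Each slice now has at most $2^{d-1}$ requests. $\square$

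For $0\le\mu\le1$ put
$$n_\mu=\mu+\frac{2(1-\mu)}{\log3},\qquad m_\mu=2\mu+\frac{3(1-\mu)}{\log3}.$$
Note that $(9/8)^{n_\mu}(4/3)^{m_\mu}=2$.

**Lemma 6.** Fix a rational $\mu\in[0,1]$. Let $\psi$ be a CNF on $N$ variables that is either

(i) succinct, or

(ii) explicitly given, with at most $N^2/\log^8N$ clauses and width at most $\lceil\log N\rceil^2$.

In polynomial time one can construct a two-block formula $F$ that is true exactly when $\psi$ is unsatisfiable. It has $n_\mu N+o(N)$ universal variables, $o(N)$ existential variables and at most $m_\mu N+o(N)$ clauses. In case (i) its width is at most 4, and at most 3 if $\mu=1$. If $\mu=1$, all but $o(N)$ of its clauses are (1, 2)-clauses, and the others are purely existential.

*Proof.* Assume that $N$ is large, and let $W$ be the width bound for $\psi$. We implement circuits in the usual way, with one existential variable and a constant number of clauses of width at most three per gate.

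*Step 1: Encoding assignments.* Represent $N_2=\lfloor\mu N\rfloor$ of the variables of $\psi$ by binary symbols. Put $g=\lceil\log N\rceil$, and split the other variables into groups of at most $\lfloor g\log3\rfloor$. Represent each group by $g$ ternary symbols, by taking the low-order bits of the number that they spell. This uses $N_3=(1-\mu)N/\log3+o(N)$ ternary symbols. Every string of symbols represents an assignment, and every assignment is represented. A clause of $\psi$ depends on at most $gW$ symbols.

Put $\ell=g$ and $d=\lceil\log(gW)\rceil$, so that $d=O(\sqrt{\log N})$. For each $p\in\{2,3\}$ with $N_p>0$, place the $N_p$ symbols in data positions of an array over $\mathbb Z_p$. Take $K$ to be the least perfect square with $\ell^dK\ge N_p$. The array has $(\ell+1)^d=N^{o(1)}$ buckets. Since $(1+1/\ell)^d=1+o(1)$, it has $N_p+o(N)$ positions.

*Step 2: The universal variables.* Give each binary position one universal variable $x$, and put
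$$U_0=(x),\qquad U_1=(\neg x).$$
Give each ternary position two universal variables $x,y$, and put
$$U_0=(x\vee y),\qquad U_1=(\neg x\vee y),\qquad U_2=(\neg y).$$
In either case every assignment falsifies exactly one $U_e$, and we say that the position holds $e$. All arrays arise in this way.

*Step 3: Reading the arrays.* Arrange each bucket as a $\sqrt K\times\sqrt K$ square. For each bucket, introduce existential variables that encode a *query*: a row, a column and a claimed value $v\in\mathbb Z_p$. Circuits compute the following wires.

- The wire $r_i$ is true when the row is $i$.
- The wire $s_{k,e}$ is true when the column is $k$ and $v\ne e$.

For each position $(i,k)$ of the bucket and each $e\in\mathbb Z_p$, add the clause
$$U_e\vee\neg r_i\vee\neg s_{k,e}.\tag{4}$$
These clauses hold exactly when the queried position holds the claimed value, in which case we call the query *truthful*. There are $2N_2+3N_3+o(N)$ such clauses, and no other clause will contain a universal literal. The circuits for all buckets have total size $N^{1/2+o(1)}$.

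*Step 4: Naming a clause.* We add $o(N)$ existential variables and clauses that force certain output wires to describe a clause of $\psi$, and that allow every clause of $\psi$.

In case (i), use the circuit $\Gamma$ with existential inputs.

In case (ii), we may assume that $\psi$ has at least one clause and no empty clause. Repeat literals and clauses to fill an $h\times h$ table with clauses of exactly $W$ literals, where $h=O(N/\log^4N)$. Existential inputs select one row and one column. A circuit of size $O(h\log h)$ computes their indicator wires $\rho_i$ and $\kappa_k$. For each output wire $o$, row $i$ and bit $e$, add the clause
$$\neg\rho_i\ \vee\ (o=e)\ \vee\bigvee_{k:\ \text{bit }o\text{ of entry }(i,k)\text{ differs from }e}\kappa_k ,$$
where $(o=e)$ denotes a literal of $o$. These clauses force the outputs to describe the selected entry. Their number is $O(hW\log N)=o(N)$.

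*Step 5: The test.* Add a circuit, required to accept, that reads the named clause and all queries. It rejects malformed queries. Otherwise it accepts exactly when one of the following holds.

(a) The queried positions include a whole line, and the claimed values on it do not sum to zero.

(b) The queried positions include those chosen by Lemma 5 for the symbols on which the named clause depends, and the symbols computed from the claimed values falsify that clause.

Its size is polynomial in $W$, $\log N$ and the number of buckets, and hence is $N^{o(1)}$. This completes $F$, which has the stated size and form.

*Correctness.* Fix an assignment $\alpha$ to the universal variables. By (4), $F[\alpha]$ is satisfiable exactly when some named clause and some truthful queries pass the test.

If one of the arrays is not a codeword, some line has a nonzero sum. Its positions lie in different buckets, so truthful queries can satisfy (a).

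If the arrays are codewords, truthful queries never satisfy (a). By Lemma 5, they can satisfy (b) exactly when the represented assignment falsifies the named clause.

Thus $\alpha$ is a counterexample exactly when its arrays are codewords that represent a model of $\psi$. Every assignment is represented by codewords, and the lemma follows. $\square$

**Theorem 3.** Let $\varepsilon>0$ and $c>0$, with $\varepsilon$ small enough that the bases below exceed 1. Under Hypothesis S or Hypothesis E, none of the following algorithms exists.

1. An $O^*((\sqrt2-\varepsilon)^m)$ algorithm for two-block formulas with at most one universal literal per clause.
2. An $O^*((3^{1/3}-\varepsilon)^m)$ algorithm for two-block formulas.
3. An $O^*((b(c)-\varepsilon)^n)$ algorithm for two-block formulas with at most $n$ variables and at most $cn$ clauses.

Under Hypothesis S, item 1 holds already for 3-CNF, and items 2 and 3 hold already for 4-CNF.

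*Proof.* Under Hypothesis S, apply Lemma 6(i) to a succinct CNF. Under Hypothesis E, first apply Lemma 3 with $W=\lceil\log N\rceil^2$. This gives $2^{O(N/\log N)}$ formulas, and we apply Lemma 6(ii) to each. In either case it suffices to show that the supposed algorithm decides the formulas of Lemma 6 in time $O(2^{(1-\delta)N})$ for some $\delta>0$.

For item 1, take $\mu=1$, so that $m\le2N+o(N)$. For item 2, take $\mu=0$, so that $m\le3N/\log3+o(N)$.

For item 3, put $\theta_\mu=\max(n_\mu,m_\mu/c)$. The formulas of Lemma 6 belong to the class with $n=\theta_\mu N+o(N)$. There is a real $\mu$ with $b(c)^{\theta_\mu}=2$. Indeed, take $\mu=0$ if $c\le3/2$ and $\mu=1$ if $c\ge2$. In between, take $\mu$ with $m_\mu/n_\mu=c$, which exists by continuity. For a sufficiently close rational $\mu$ we have $(b(c)-\varepsilon)^{\theta_\mu}<2$, as required. $\square$

The same reduction shows that a $2^{o(m)}$ algorithm for two-block 3-CNF formulas would decide all succinct CNFs in time $2^{o(N)}$. Excluding a subexponential algorithm therefore needs much less than Hypothesis S. It suffices that detecting preimages takes time $2^{\Omega(N)}$ for one family of the functions described in Section 2.

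## 8 Conclusion

We have shown that all two-block 3-CNF formulas can be decided in time $O^*(2^{m/2})$ and polynomial space, and that this base is optimal under Hypothesis S. Under Assumption A and Hypothesis S, the optimal base is $3^{1/3}$ for every larger width, and $b(c)$ per variable at clause-to-variable ratio $c$. For unbounded width, Hypothesis E can replace Hypothesis S.

Three questions remain open here. Can the bounded-width lower bounds be derived from a hypothesis on explicitly given formulas? Can the base $3^{1/3}$ be reached without Assumption A? What is the optimal base for 3-CNF formulas with more than two quantifier blocks?
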